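\documentclass{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[paper=letterpaper, margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\KL}{\mathsf{KL}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{Minimizing relative entropy over convex potentials: \\
A dimension-free \L{}ojasiewicz inequality for multimodal targets, \\
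and why log-Sobolev is not enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Brenier map from the Gaussian measure $\mu$ to a target $\pi=e^{-V}$ minimizes $T\mapsto\KL(T\#\mu\,|\,\pi)$ over the gradients of convex functions. Unless $\pi$ is log-concave, this is a nonconvex problem on a cone in which most variations are forbidden. We ask whether the remaining variations detect how far $T\#\mu$ is from $\pi$.

We prove that they do, with a constant independent of the dimension, whenever $V$ is semiconvex and strongly convex at large scales. The nonconvexity of $V$ need not be small, and no regularity is assumed on $T$. This strengthens the logarithmic Sobolev inequality. It implies that the constrained gradient flow and a forward-backward discretization converge to the Brenier map at a dimension-free exponential rate, from every initialization with finite relative entropy.

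We also show that the logarithmic Sobolev inequality itself is not sufficient. For an explicit unimodal target in the plane, the Langevin dynamics converges exponentially fast, while the worst-case convergence of the constrained flow is at best polynomial.
\end{abstract}

\section{Introduction}

\subsection{Mathematical context}
Let $\mu$ be the standard Gaussian measure on $\bR^d$, and let $\pi=e^{-V}$ be a probability density with a finite second moment. By the theorem of~\citet{brenier}, exactly one gradient of a convex function, denoted $\bar T=\nabla\bar\phi$, pushes $\mu$ forward to $\pi$. The proof of~\citet{gangbo} rests on the first variation of the Fenchel transform: if $\chi:\bR^d\to\bR$ is convex and $\zeta$ is bounded and continuous, then
\begin{equation}
\label{eq:gangbo}
(\chi+\varepsilon\zeta)^*(y)=\chi^*(y)-\varepsilon\,\zeta(\nabla\chi^*(y))+o(\varepsilon)
\end{equation}
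at every point $y$ where $\chi^*$ is differentiable.

\citet{salim} recently established a companion formula for the biconjugate. For a test function $h$, one has $\nabla(\phi+th)^{**}(x)=\nabla\phi(x)+t\nabla h(x)$ if $\nabla^2\phi(x)\succ0$ and $|t|$ is below a threshold that depends on $x$. The appendix of that paper indicates the purpose of the formula: to differentiate
\begin{equation}
\label{eq:F}
F(T):=\KL(T\#\mu\,|\,\pi),\qquad T=\nabla\phi,\quad \phi\text{ convex},
\end{equation}
along curves of convex potentials, and to conclude from a Stein identity that $T\#\mu=\pi$. The quantitative form of this program is the Polyak--\L{}ojasiewicz inequality
\begin{equation}
\label{eq:PL}
F(T)\le C\,|\partial F|^2(T),
\end{equation}
where $|\partial F|$ is the slope of $F$ in $L^2(\mu)$, computed inside the cone of gradients of convex functions.

Inequality~\eqref{eq:PL} should be compared with the logarithmic Sobolev inequality (LSI). Let $\nu=T\#\mu$. The LSI bounds $F(T)$ by the squared $L^2(\mu)$ norm of the vector field $(\nabla\log\frac{\nu}{\pi})\circ T$. Formally,~\eqref{eq:PL} asks for the same bound after the divergence-free part of this field, and every direction that destroys convexity, have been discarded. The two inequalities coincide when $d=1$. When $d\ge2$, the direct comparison loses a factor that depends on the condition number of $\nabla^2\phi$, which is unbounded over the cone.

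\subsection{Computational context}
Minimizing~\eqref{eq:F} is the idealized form of variational inference with convex potential flows~\citep{moselhy,huang}. \citet{modin} proposed to compute the Brenier map by the gradient flow of $F$ on the cone. The closest work to ours is that of~\citet{dumont}, who constructed this flow and proved its convergence under convexity assumptions. For strongly convex $V$, and for any absolutely continuous source, they obtain an exponential rate independent of $d$. In that case $F$ is strongly convex, and~\eqref{eq:PL} follows.

The Langevin dynamics does not need convexity. It converges exponentially fast under the LSI~\citep{bgl}, and its rate is dimension-free when $V$ is semiconvex and strongly convex at large distances~\citep{eberle}. It is natural to ask whether these two facts survive the constraint. Related questions were studied for other constraints by~\citet{conforti}, for couplings with fixed marginals, and by~\citet{baptista}, for triangular maps.

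\subsection{Contribution}
We show that the second fact survives and that the first one does not.

Theorem~\ref{th:main} establishes~\eqref{eq:PL}, with $C$ independent of $d$, when $V$ is semiconvex and strongly convex at large scales. This covers targets with many modes, such as all mixtures of standard Gaussians with means in a ball of given radius. Corollary~\ref{cor:flow} derives dimension-free exponential convergence to the Brenier map, in continuous and in discrete time. Theorem~\ref{th:slow} gives a smooth unimodal target that satisfies the LSI and for which no uniform exponential rate holds.

We never differentiate $F$ along $(\phi+th)^{**}$, because a threshold depending on $x$ gives no control of the integral. We move instead along $\phi+\varepsilon\beta(\chi-\phi)$, where $\chi$ is a second convex potential and $\beta$ is convex and nondecreasing. These curves stay in the cone, and the curvature of $\beta$ produces a gain of entropy that pays for the nonconvexity of $V$. The biconjugate and Equation~\eqref{eq:gangbo} serve to construct $\chi$.

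\subsection{Outline}
Section~\ref{sec:main} contains the statement and the proof of~\eqref{eq:PL}, followed by the convergence rates. Section~\ref{sec:slow} contains the counterexample, and Section~\ref{sec:ccl} discusses limitations.

\section{Main mathematical result}
\label{sec:main}
We first fix the notations. We identify absolutely continuous measures with their densities. The Euclidean and operator norms are denoted $\|\cdot\|$, the norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and variances are taken under $\mu$. The set
\[
\cK:=\{\nabla\phi\in L^2(\mu;\bR^d),\quad \phi:\bR^d\to\bR\text{ convex}\}
\]
is a closed convex cone. We define $F$ by~\eqref{eq:F} on $\cK$ and by $+\infty$ elsewhere. If $F(T)<\infty$, the slope of $F$ at $T$ is
\[
|\partial F|(T):=\limsup_{T'\to T}\frac{(F(T)-F(T'))_+}{\|T'-T\|_\mu}.
\]
Throughout, $V\in C^2(\bR^d)$ and $D(y',y):=V(y')-V(y)-\langle\nabla V(y),y'-y\rangle$.

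\begin{theorem}
\label{th:main}
Assume that there exist $\alpha,\kappa,M>0$ such that
\begin{equation}
\label{eq:H}
D(y',y)\;\ge\;\alpha\|y'-y\|^2-\min\big(\kappa\|y'-y\|^2,\,M\big)\qquad\text{for all }y,y'\in\bR^d.
\end{equation}
Then there exists $C$, depending only on $(\alpha,\kappa,M)$ and not on $d$, such that
\[
F(T)\le C\,|\partial F|^2(T)\qquad\text{for every }T\in\cK\text{ with }F(T)<\infty .
\]
\end{theorem}

\begin{remark}
\label{rk:examples}
Suppose that $\nabla^2V\succeq-a'\Id$ with $a'\ge 0$, and that $V$ is the sum of an $a$-strongly convex function and a $G$-Lipschitz function. Then~\eqref{eq:H} holds with $\alpha=a/4$, $\kappa=a/4+a'/2$ and $M=4G^2/a$. This includes every $V$ with $\nabla^2V\succeq a\,\Id$ outside a ball of radius $R$, with $G=(a+a')R$ (add a Huber function to $V$). It also includes every mixture of standard Gaussians with means in such a ball, with $(a,a',G)=(1,R^2,R)$. The difficulty is that $\kappa$ and $M$ may be large, in which case $F$ can increase along the segment from $T$ to $\bar T$.
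\end{remark}

\subsection{Three auxiliary results}
For a convex function $\chi:\bR^d\to\bR$, we denote by $\nabla^2\chi$ its Alexandrov Hessian and we set
\[
\cM[\chi]:=e^{-V(\nabla\chi)}\det\nabla^2\chi .
\]
We recall the change of variables formula (\citealp[Theorem 4.4]{mccann}; \citealp[Section 5.5]{ags}). If $\rho$ is an a.e. positive integrable density, then $\nabla\chi\#\rho$ has a density $\sigma$ if and only if $\nabla^2\chi\succ0$ a.e. In that case $\nabla\chi$ is injective on a set of full measure, and $\sigma(\nabla\chi)\det\nabla^2\chi=\rho$ a.e. For such a $\chi$, the measure $\nabla\chi\#\cM[\chi]$ is therefore the restriction of $\pi$ to a measurable set. Moreover, for $\nabla\chi\in\cK$,
\begin{equation}
\label{eq:jac}
\int\cM[\chi]\,dx\le1,\qquad F(\nabla\chi)=\int\log\frac{\mu}{\cM[\chi]}\,d\mu,\qquad \cM[\bar\phi]=\mu .
\end{equation}

Let $b(\tau):=\tau-1-\log\tau\ge0$. Note that $b(\tau)\ge(\tau-2)_+/2$. For a matrix $S$ with positive eigenvalues $\tau_i$, let $B(S):=\sum_ib(\tau_i)$. Given a convex $\phi$ with $T=\nabla\phi$ and $A=\nabla^2\phi\succ0$ a.e., define
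\[
\cL h:=\tr(A^{-1}\nabla^2h)-\langle\nabla V(T),\nabla h\rangle,\qquad
\Gamma(h):=\langle A^{-1}\nabla h,\nabla h\rangle\ge\frac{\|\nabla h\|^2}{\|A\|}.
\]
The operator $\cL$ is the linearization of $\log\cM$ at $\phi$. Expanding the definitions gives, wherever $\nabla^2\chi\succ0$,
\begin{equation}
\label{eq:identity}
\cL(\chi-\phi)=\log\frac{\cM[\chi]}{\cM[\phi]}+D(\nabla\chi,T)+B(A^{-1}\nabla^2\chi).
\end{equation}
We assume~\eqref{eq:H} until the end of Section~\ref{sec:main}. In particular $V+\kappa\|\cdot\|^2$ is convex.

The first result provides the variations. It adapts to the cone the convex change of unknown that is classically used to absorb quadratic gradient terms in elliptic equations.

\begin{proposition}
\label{prop:var}
Let $T=\nabla\phi\in\cK$ with $F(T)$ and $s:=|\partial F|(T)$ finite. Let $\nabla\chi\in\cK$ be such that $\ell:=\log(\cM[\chi]/\cM[\phi])\in L^1(\mu)$, and set $w:=\chi-\phi$. Let $\theta:\bR\to[0,\infty)$ be bounded, nondecreasing, Lipschitz, and $C^1$ outside a finite set. Then
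\begin{equation}
\label{eq:var}
\int\Big(\theta(w)\big[\ell+D(\nabla\chi,T)+B(A^{-1}\nabla^2\chi)\big]+\theta'(w)\Gamma(w)\Big)d\mu\;\le\;s\,\|\theta(w)\nabla w\|_\mu .
\end{equation}
Since $\nabla w=0$ a.e. on each level set of $w$, the value of $\theta'$ at the exceptional points is irrelevant.
\end{proposition}

\begin{proof}
Let $\beta$ be a primitive of $\theta$, and let $\phi_\varepsilon:=\phi+\varepsilon\beta(w)$ with $\varepsilon>0$ and $\varepsilon\sup\theta\le1$. As $\beta$ is the supremum of its tangents,
\[
\phi_\varepsilon=\sup_{c\in\bR}\Big\{(1-\varepsilon\theta(c))\phi+\varepsilon\theta(c)\chi+\varepsilon\big(\beta(c)-c\,\theta(c)\big)\Big\}
\]
is convex. With $\lambda:=\varepsilon\theta(w)\in[0,1]$, we have a.e.
\[
\nabla\phi_\varepsilon=(1-\lambda)T+\lambda\nabla\chi,\qquad
\nabla^2\phi_\varepsilon=(1-\lambda)A+\lambda\nabla^2\chi+\varepsilon\theta'(w)\nabla w\otimes\nabla w .
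\]
Hence $\nabla\phi_\varepsilon\in\cK$. Since $\log\det$ is increasing and concave, and $V+\kappa\|\cdot\|^2$ is convex,
\[
q_\varepsilon:=\frac1\varepsilon\log\frac{\cM[\phi_\varepsilon]}{\cM[\phi]}\;\ge\;\theta(w)\big(\ell-\kappa\|\nabla w\|^2\big)\in L^1(\mu).
\]
As $\varepsilon\to0$, $q_\varepsilon$ converges a.e. to $\theta(w)\cL w+\theta'(w)\Gamma(w)$, which is the integrand of~\eqref{eq:var} by~\eqref{eq:identity}. By~\eqref{eq:jac}, $\int q_\varepsilon\,d\mu=(F(T)-F(\nabla\phi_\varepsilon))/\varepsilon$. Fatou's lemma and the definition of the slope give~\eqref{eq:var}.
\end{proof}

The second result constructs a potential $\chi$ that is uniformly close to $\phi$ and whose Jacobian is known exactly. It solves a Monge--Amp\`ere equation with a zeroth order term, in the spirit of~\citet{berman}, by the dual method of~\citet{gangbo}.

\begin{proposition}
\label{prop:res}
Let $T=\nabla\phi\in\cK$ with $F(T)<\infty$. Set $m:=\cM[\phi]$ and $k:=m/(m+\mu)\in(0,1)$. For every $t\in(0,1/2]$ there exists $v:\bR^d\to[0,1]$ such that $\phi+tv$ is convex, $\nabla v\in L^2(\mu)$, and
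\begin{equation}
\label{eq:res}
\cM[\phi+tv]=\big(1+t(v-k)\big)m,\qquad \int v(v-k)\,d\mu\ge\int(v-k)^2\,d\mu .
\end{equation}
\end{proposition}

\begin{proof}
Let $\sigma:=T\#m=\pi\mathbf 1_E$. For $w$ bounded and continuous, define
\[
\cE(w):=\int\big[(\phi+w)^*-\phi^*\big]d\sigma+\int w\,dm,\qquad
J(w):=\cE(w)+\frac12\int(w-tk)^2\,dm .
\]
Here $\phi^*$ is finite $\sigma$-a.e., and the bracket is bounded by $\|w\|_\infty$. The functional $\cE$ is convex and vanishes on constants. It is nonnegative because $(\phi+w)^*(T(x))\ge\phi^*(T(x))-w(x)$.

\paragraph{1) Existence of a minimizer.}
For $c\in\bR$, we have
\[
(\phi+\min(w,c))^*=\max\big((\phi+w)^*,\phi^*-c\big),\qquad (\phi+\max(w,c))^*\le\min\big((\phi+w)^*,\phi^*-c\big).
\]
Therefore $\cE(\min(w,c))+\cE(\max(w,c))\le\cE(w)$. Since $\cE\ge0$ and $0\le tk\le t$, truncating $w$ to $[0,t]$ does not increase $J$. Next, replace $w$ by $(\phi+w)^{**}-\phi$, which lies between $0$ and $w$. This leaves $(\phi+w)^*$ unchanged. It does not increase $J$, because $r\mapsto r+\frac12(r-tk)^2$ is increasing on $[0,t]$.

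So there is a minimizing sequence with $0\le w_n\le t$ and $\phi+w_n$ convex. A subsequence converges locally uniformly to some $w$, and $\liminf(\phi+w_n)^*\ge(\phi+w)^*$. By Fatou's lemma, $w$ minimizes $J$. Set $\chi:=\phi+w$ and $v:=w/t$.

\paragraph{2) The equation.}
The functions $\chi^*$ and $\phi^*$ have the same domain, so $\chi^*$ is differentiable $\sigma$-a.e. We differentiate $J(w+\varepsilon\zeta)$ at $\varepsilon=0$, using~\eqref{eq:gangbo} and dominated convergence, and we obtain
\[
\nabla\chi^*\#\sigma=m_t:=\big(1+t(v-k)\big)m .
\]
As $m_t$ is absolutely continuous, $\chi$ is differentiable at $\nabla\chi^*(y)$ for $\sigma$-a.e. $y$. Hence $\nabla\chi\#m_t=\pi\mathbf 1_E$, and the change of variables formula gives $\cM[\chi]=m_t$.

\paragraph{3) The inequality.}
The measures $m_t$ and $m$ have the same mass, so $\int(v-k)\,dm=0$. Besides, $J((1-\varepsilon)w)\ge J(w)$ and $\cE((1-\varepsilon)w)\le\cE(w)$. Letting $\varepsilon\to0^+$ gives $\int v(v-k)\,dm\le0$. Thus $\int(1-v)(v-k)\,dm\ge0$. Since $k(m+\mu)=m$, we have
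\[
v(v-k)\,\mu=(v-k)^2(m+\mu)+(1-v)(v-k)\,m ,
\]
and integrating this identity proves the inequality in~\eqref{eq:res}.

\paragraph{4) Square integrability.}
Let $\zeta\in C_c^\infty(\bR^d)$ with $0\le\zeta\le1$ and $\|\nabla\zeta\|\le1$. As measures, $-\Delta w\le\Delta\phi$ and $\Delta\phi\ge0$. Since $0\le w\le t$,
\[
\int\langle\nabla w,\nabla(w\zeta^2\mu)\rangle\,dx\le t\int\zeta^2\mu\;d(\Delta\phi)=-t\int\langle T,\nabla(\zeta^2\mu)\rangle\,dx .
\]
Hence $\|\zeta\nabla w\|_\mu^2\le t\int\zeta(\|T\|+\|\nabla w\|)(2+\|x\|)\,d\mu$. By the Cauchy--Schwarz inequality, $\|\zeta\nabla w\|_\mu$ is bounded independently of $\zeta$, and so $\nabla w\in L^2(\mu)$.
\end{proof}

The third result concerns the Brenier map only. For strongly convex $V$ it is the contraction theorem of~\citet{caffarelli2000}, and for Lipschitz perturbations of such $V$ it is due to~\citet{gwozdz}. We include a short proof under~\eqref{eq:H}. The auxiliary function $P$ below, and the formula for $\cL P$, appear in her paper.

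\begin{proposition}
\label{prop:lip}
The map $\bar T$ is $L$-Lipschitz, where $L$ depends only on $(\alpha,\kappa,M)$.
\end{proposition}

\begin{proof}
The function $j\mapsto b(1/(1+j))$ increases from $0$ to $\infty$ and is equivalent to $j^2/2$ at $0$. So we can choose $\lambda=\lambda(\alpha,\kappa,M)>0$ such that $\tau(p):=1/(1+\lambda pe^{-p})$ satisfies $b(\tau(p))\ge\kappa p^2$ for $0\le p\le\sqrt{2M/\alpha}$. Then
\begin{equation}
\label{eq:profile}
\frac\alpha2p^2-\min(\kappa p^2,M)+b(\tau(p))>0\qquad\text{for all }p>0 .
\end{equation}
Let $r\mapsto p(r)$ be the inverse of $p\mapsto\sqrt\alpha\,p\exp(-\lambda e^{-p})$. Set $\omega(r):=\int_0^rp$ and $L:=e^\lambda/\sqrt\alpha$. We have $r/\sqrt\alpha\le p(r)\le Lr$ and $rp'(r)/p(r)=\tau(p(r))$.

Let $T=\nabla\phi$ be the Brenier map from $\mu$ to $\pi$ conditioned on the centered ball of radius $n$. By the regularity theory for convex target domains~\citep{caffarelli1992,cordero}, $\phi\in C^3(\bR^d)$, $A=\nabla^2\phi\succ0$, and $\cM[\phi]$ is a constant multiple of $\mu$. We claim that
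\[
P(x,z):=\phi(x+z)-\phi(x)-\langle T(x),z\rangle\le\omega(\|z\|)\qquad\text{for all }x,z\in\bR^d.
\]

If $(y,e)$ is a limit point of $(T(x),x/\|x\|)$ as $\|x\|\to\infty$, the monotonicity of $T$ gives $\langle y-y',e\rangle\ge0$ for all $y'$ in the ball, and so $y=ne$. Consequently $P(x,z)\le\langle T(x+z)-T(x),z\rangle$ tends to $0$ as $\|x\|\to\infty$, uniformly for bounded $z$. Also $P(x,z)\le2n\|z\|$, while $\omega$ grows quadratically. If the claim fails, $P(x,z)-\omega(\|z\|)$ thus attains a positive maximum at some $(x,z)$, with $z=re$, $r>0$ and $\|e\|=1$.

Write $p=p(r)$. The optimality conditions at this point give
\[
T(x+z)-T(x)=pe=A(x)z,\qquad \langle A(x+z)e,e\rangle\le p'(r).
\]
Hence $A(x)^{-1}A(x+z)$ has an eigenvalue at most $rp'(r)/p=\tau(p)\le1$. Differentiating the equation for $\phi$ gives $\cL\langle T,z\rangle=-\langle x,z\rangle$. Using~\eqref{eq:identity} with $\chi=\phi(\cdot+z)$, and the maximality in $x$, we get
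\[
0\ge\cL P(\cdot,z)(x)=-\frac{r^2}2+D(T(x+z),T(x))+B\big(A(x)^{-1}A(x+z)\big)\ge\frac\alpha2p^2-\min(\kappa p^2,M)+b(\tau(p)).
\]
This contradicts~\eqref{eq:profile}. So $0\le P(x,z)\le L\|z\|^2/2$, and $T$ is $L$-Lipschitz. As $n\to\infty$ the measures $T\#\mu$ converge to $\pi$, so a subsequence of these maps converges locally uniformly. The limit is $\bar T$ by uniqueness in Brenier's theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
We use three classical dimension-free inequalities for the Gaussian measure~\citep{bgl}. They are the logarithmic Sobolev, Poincar\'e and Cheeger inequalities:
\[
\int\eta\log\eta\,d\mu\le\frac12\int\frac{\|\nabla\eta\|^2}{\eta}\,d\mu,\qquad
\Var(\eta)\le\int\|\nabla\eta\|^2d\mu,\qquad
\int|g|\,d\mu\le\frac32\int\|\nabla g\|\,d\mu .
\]
Here $\eta$ and $g$ are bounded and locally Lipschitz, $\eta$ is positive with mean $1$, and $g$ has median $0$.

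\begin{proof}
Let $T=\nabla\phi\in\cK$, with $F(T)$ and $s:=|\partial F|(T)$ finite. Let $A=\nabla^2\phi$ and $\bar A=\nabla^2\bar\phi\preceq L\,\Id$. Let $m$ and $k$ be as in Proposition~\ref{prop:res}, and set
\[
u:=\log\frac\mu m,\qquad w:=\bar\phi-\phi,\qquad Z:=\int\min(\kappa\|\nabla w\|^2,M)\,d\mu,\qquad H:=F(T)+Z .
\]
By~\eqref{eq:jac}, $u\in L^1(\mu)$ and $\int u\,d\mu=F(T)$. We shall prove that $H\le Cs^2$. The letter $C$ denotes constants that depend only on $(\alpha,\kappa,M)$.

\paragraph{1) The Hessian is rarely large.}
We apply Proposition~\ref{prop:var} at the minimizer $\bar T$, where the slope is zero, with $\chi=\phi$ and $\theta=1$. Then $\ell=-u$, and~\eqref{eq:H} gives $\int B(\bar A^{-1}A)\,d\mu\le H$. The largest eigenvalue of $\bar A^{-1}A$ is at least $\|A\|/L$, and $b(\tau)\ge(\tau-2)_+/2$. Therefore
\begin{equation}
\label{eq:tail}
\int(\|A\|-2L)_+\,d\mu\le2LH .
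\end{equation}

\paragraph{2) A weighted variation towards the Brenier potential.}
Let $K:=\kappa Le^{M+1}$. If $\|A\|\le Le^{M+1}$, then $K\Gamma(w)\ge\kappa\|\nabla w\|^2$. Otherwise $A^{-1}\bar A$ has an eigenvalue at most $e^{-M-1}$, and $B(A^{-1}\bar A)\ge M$. In both cases,~\eqref{eq:H} gives
\begin{equation}
\label{eq:absorb}
D(\bar T,T)+B(A^{-1}\bar A)+K\Gamma(w)\ge\alpha\|\nabla w\|^2 .
\end{equation}
Define
\[
N:=\exp(1+MK^2/\alpha),\qquad\theta(c):=\min\big(e^{K(c-c_0)},N\big),\qquad\eta:=\theta(w),\qquad I:=\int\eta\|\nabla w\|^2d\mu .
\]
The mean of $\eta$ depends continuously on $c_0\in\bR$ and ranges over $(0,N)$. We choose $c_0$ such that $\int\eta\,d\mu=1$.

We have $\|\nabla\eta\|\le K\eta\|\nabla w\|$ and $\eta\log\eta-\eta+1\ge0$. The logarithmic Sobolev inequality thus gives $N(\log N-1)\mu(\eta=N)\le K^2I/2$. Together with the Poincar\'e inequality, we get
\begin{equation}
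\label{eq:eta}
MN\,\mu(\eta=N)\le\frac\alpha2I,\qquad\Var(\eta)\le K^2NI .
\end{equation}
Now apply Proposition~\ref{prop:var} at $T$ with $\chi=\bar\phi$, so that $\ell=u$. On $\{\eta<N\}$ we have $\theta'(w)=K\eta$, and we use~\eqref{eq:absorb}. On $\{\eta=N\}$ we use $D(\bar T,T)\ge\alpha\|\nabla w\|^2-M$. With~\eqref{eq:eta}, this yields
\begin{equation}
\label{eq:weighted}
\int\eta u\,d\mu+\frac\alpha2I\le s\sqrt{NI}.
\end{equation}

The quantity $I$ controls $H$. Indeed, Proposition~\ref{prop:var} with $\chi=\bar\phi$ and $\theta=1$ gives $F(T)+\alpha\|\nabla w\|_\mu^2-Z\le s\|\nabla w\|_\mu$, hence $F(T)\le Z+s^2/(4\alpha)$. Moreover $Z\le2\kappa I+M\mu(\eta<1/2)\le2\kappa I+4M\Var(\eta)$. Therefore
\begin{equation}
\label{eq:HI}
H\le C(I+s^2).
\end{equation}

\paragraph{3) Reduction to the variance of $k$.}
Let $\rho:=m/\mu=e^{-u}=k/(1-k)$. For $R\ge2$, let $\rho_R:=\min(\rho,R)$. Since $\int\rho\,d\mu\le1$, we have $\int b(\rho)\,d\mu\le F(T)\le H$. Besides,
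\[
u=-\log\rho_R-\Big(\log\frac\rho R\Big)_+\ge1-\rho_R-\frac{(\rho-R)_+}{R}\ge1-\rho_R-\frac{2b(\rho)}R .
\]
We multiply by $\eta$ and integrate. As $\int\eta\,d\mu=1$ and $\int\rho_R\,d\mu\le1$,
\[
\int\eta u\,d\mu\ge-\sqrt{\Var(\eta)\Var(\rho_R)}-\frac{2NH}R .
\]
Since $\rho_R$ is a $(1+R)^2$-Lipschitz function of $k$, we have $\Var(\rho_R)\le(1+R)^4\Var(k)$. Combining with~\eqref{eq:eta} and~\eqref{eq:weighted},
\[
\frac\alpha2I\le\sqrt{NI}\,\Big(s+K(1+R)^2\sqrt{\Var(k)}\Big)+\frac{2NH}R .
\]
By Young's inequality and~\eqref{eq:HI}, $H\le C(s^2+R^4\Var(k)+H/R)$, with $C$ independent of $R$. Taking $R=\max(2,2C)$, we obtain a constant $C_1=C_1(\alpha,\kappa,M)$ such that
\begin{equation}
\label{eq:first}
H\le C_1\big(s^2+\Var(k)\big).
\end{equation}

\paragraph{4) A variation at a small scale.}
Let $t_1:=\min(1/2,1/(4\kappa L))$ and $t\in(0,t_1]$. Let $v$ be given by Proposition~\ref{prop:res}. We apply Proposition~\ref{prop:var} with $\chi=\phi+tv$ and with the weight $\theta(c)=\min(c_+,t)/t^2$. Dropping the nonnegative term $B$, we get
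\[
\int\Big(\frac vt\log\big(1+t(v-k)\big)+\frac vtD(T+t\nabla v,T)+\Gamma(v)\Big)d\mu\le s\|v\nabla v\|_\mu .
\]
We have $\log(1+r)\ge r-r^2$ for $|r|\le1/2$. By~\eqref{eq:res}, the integral of the first term is at least $\frac12\int(v-k)^2d\mu$. For the second term,~\eqref{eq:H} and $0\le v\le1$ give
\[
\frac vtD(T+t\nabla v,T)\ge\alpha t\|v\nabla v\|^2-\min\Big(\kappa t\|\nabla v\|^2,\frac Mt\Big)\ge\alpha t\|v\nabla v\|^2-\frac12\Gamma(v)-\frac Mt\mathbf 1_{\{\|A\|>1/(2\kappa t)\}} .
\]
By Young's inequality,
\begin{equation}
\label{eq:Y}
Y:=\int\big((v-k)^2+\Gamma(v)\big)d\mu\le\frac{s^2}{2\alpha t}+\frac{2M}t\,\mu\Big(\|A\|>\frac1{2\kappa t}\Big).
\end{equation}

\paragraph{5) Choice of the scale.}
Markov's inequality would only bound the last term of~\eqref{eq:Y} by $CH$, which is not enough. However, this term cannot be of order $H$ at many scales. By the change of variable $\lambda=1/(2\kappa t)$ and~\eqref{eq:tail},
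\[
\int_0^{t_1}\frac1t\,\mu\Big(\|A\|>\frac1{2\kappa t}\Big)\frac{dt}t\le2\kappa\int_{2L}^\infty\mu(\|A\|>\lambda)\,d\lambda\le4\kappa LH .
\]
Let $\delta\in(0,1)$. The interval $[t_1e^{-1/\delta^2},t_1]$ has mass $1/\delta^2$ for the measure $dt/t$. So it contains some $t$ for which~\eqref{eq:Y} gives
\begin{equation}
\label{eq:Ydelta}
Y\le Ce^{1/\delta^2}s^2+C\delta^2H .
\end{equation}
We fix this $t$ and the corresponding $v$.

\paragraph{Conclusion.}
Let $z$ be $v$ minus a median of $v$, and let $X:=\int z^2d\mu$. Since $|z|\le1$,~\eqref{eq:tail} gives $\int z^2\|A\|\,d\mu\le2L(X+H)$. We apply the Cheeger inequality to $z|z|$, and we use $\|\nabla v\|^2\le\|A\|\Gamma(v)$:
\[
X\le3\int|z|\,\|\nabla v\|\,d\mu\le3\sqrt{2L(X+H)Y}\le\frac\delta2(X+H)+\frac{9L}\delta Y .
\]
Hence $X\le\delta H+18LY/\delta$. With~\eqref{eq:Ydelta},
\[
\Var(k)\le2X+2Y\le C_2\Big(\delta H+\delta^{-1}e^{1/\delta^2}s^2\Big),
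\]
where $C_2$ depends only on $(\alpha,\kappa,M)$. We insert this bound in~\eqref{eq:first} and take $\delta=\min(1/2,1/(2C_1C_2))$. This gives $F(T)\le H\le Cs^2$.
\end{proof}

\begin{remark}
The slope entered only through the Stein inequality $\int\cL h\,d\mu\le s\|\nabla h\|_\mu$, for three functions $h$ such that $\phi+\varepsilon h$ is convex for small $\varepsilon>0$. In particular, if $F(\nabla\phi)<\infty$ and $\int\cL h\,d\mu\le0$ for all such $h$ with $\nabla h\in L^2(\mu)$, then $\nabla\phi\#\mu=\pi$.
\end{remark}

\subsection{Convergence to the Brenier map}
The functional $F$ is lower semicontinuous on $L^2(\mu;\bR^d)$, because $\cK$ is closed and the relative entropy is weakly lower semicontinuous. If $V+\kappa\|\cdot\|^2$ is convex, so is $F+\kappa\|\cdot\|_\mu^2$, by~\eqref{eq:jac} and the concavity of $\log\det$. Hence every $T_0$ with $F(T_0)<\infty$ is the starting point of a unique gradient flow $(T_t)_{t\ge0}$ of $F$~\citep{brezis,ags}. Along it, $t\mapsto F(T_t)$ is absolutely continuous and
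\begin{equation}
\label{eq:energy}
-\frac d{dt}F(T_t)=\|\dot T_t\|_\mu^2=|\partial F|^2(T_t)\qquad\text{for a.e. }t>0 .
\end{equation}
This is the constrained flow studied by~\citet{dumont}. We also consider the analogue on $\cK$ of the forward-backward scheme of~\citet{skl}. Each of its steps is a strongly convex problem, even though $F$ is not convex.

\begin{corollary}
\label{cor:flow}
Assume~\eqref{eq:H}, let $C$ be the constant of Theorem~\ref{th:main}, and let $F(T_0)<\infty$.
\begin{enumerate}[(i)]
\item The flow satisfies $F(T_t)\le e^{-t/C}F(T_0)$ and $\|T_t-\bar T\|_\mu^2\le4Ce^{-t/C}F(T_0)$.
\item Assume also that $\nabla V$ is $\Lambda$-Lipschitz, and let $0<\gamma\le1/\Lambda$. Set $\mathcal S(T):=F(T)-\int V(T)\,d\mu$, $T^0:=T_0$ and
\[
T^{n+1}:=\argmin_{T\in\cK}\;\mathcal S(T)+\frac1{2\gamma}\big\|T-T^n+\gamma\nabla V(T^n)\big\|_\mu^2 .
\]
Then $\frac1{4C}\|T^n-\bar T\|_\mu^2\le F(T^n)\le\big(1+\frac\gamma{8C}\big)^{-n}F(T_0)$.
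\end{enumerate}
\end{corollary}

\begin{proof}
The decay of $F(T_t)$ follows from~\eqref{eq:energy}, Theorem~\ref{th:main} and Gr\"onwall's lemma. As in~\citet{ottovillani}, we also have $\|\dot T_t\|_\mu\le-2\sqrt C\frac d{dt}\sqrt{F(T_t)}$ as long as $F(T_t)>0$. So the length of the curve after time $t$ is at most $2\sqrt{CF(T_t)}$. Its limit is a zero of $F$, which must be $\bar T$. This proves (i). Taking $t=0$ proves the first inequality of (ii).

The functional $\mathcal S$ is convex and lower semicontinuous. Let $\Delta:=T^{n+1}-T^n$. Then $-\Delta/\gamma-\nabla V(T^n)$ is a subgradient of $\mathcal S$ at $T^{n+1}$. Since $\nabla V$ is $\Lambda$-Lipschitz, it follows that
\[
F(T^{n+1})\le F(T^n)-\frac1{2\gamma}\|\Delta\|_\mu^2,\qquad|\partial F|(T^{n+1})\le\frac2\gamma\|\Delta\|_\mu .
\]
By Theorem~\ref{th:main}, $F(T^n)-F(T^{n+1})\ge\frac\gamma{8C}F(T^{n+1})$.
\end{proof}

\section{The logarithmic Sobolev inequality is not enough}
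\label{sec:slow}
Assumption~\eqref{eq:H} bounds the barriers of $V$ along straight segments. The LSI tolerates high barriers if one can go around them. We now show that the constrained flow is sensitive to this difference.

\begin{theorem}
\label{th:slow}
For $N>0$, let $\pi=e^{-V}$ be the probability density on $\bR^2$ defined by
\[
V(y)=\|y\|^2+N\,\frac{(y_1^2-y_2^2)^2}{1+\|y\|^2}+\text{constant}.
\]
Then $\nabla^2V$ is bounded, $V$ has a single critical point, and $\pi$ satisfies the LSI. However, for every $a>1/2$ and every $N$ large enough, the gradient flow of $F$ satisfies
\begin{equation}
\label{eq:slow}
\sup_{F(T_0)\le1}\|T_t-\bar T\|_\mu\ge t^{-a}\qquad\text{for all large }t .
\end{equation}
For such $N$, no bound $F(T_t)\le Ce^{-t/C}$ holds uniformly over $\{F(T_0)\le1\}$, and~\eqref{eq:PL} fails for every $C$.
\end{theorem}

\begin{proof}
Direct differentiation shows that $\nabla^2V$ is bounded and that $\langle\nabla V(y),y\rangle\ge2\|y\|^2$. These two properties imply the LSI~\citep{cgw}. The first one also ensures that the flow is well defined and satisfies~\eqref{eq:energy}. Fix $N>1608$. Below, $r$ is large in terms of $N$, and the constants $c,C>0$ may depend on $N$.

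\paragraph{1) The Brenier map near the horizontal axis.}
The map $\bar T=(\bar T_1,\bar T_2)$ is continuous~\citep{cordero}. By uniqueness, it commutes with the reflection $(x_1,x_2)\mapsto(x_1,-x_2)$. Monotonicity between a point and its reflection gives $x_2\bar T_2(x)\ge0$.

On the unit disc centered at $(r,r)$, the fraction in $V$ is at most $4$. So this disc has $\pi$-measure at least $ce^{-3r^2}$, whereas $\mu(\|x\|>3r)=e^{-9r^2/2}$. Hence there is $x'$ with $\|x'\|\le3r$ such that $y':=\bar T(x')$ lies in the disc. We add the monotonicity inequality between $x$ and $x'$ to the one between $x$ and the reflection of $x'$. This gives, for all $x$,
\[
(\bar T_1(x)-y_1')(x_1-x_1')+\bar T_2(x)x_2+y_2'x_2'\ge0 .
\]
Let $Q:=[20r,20r+1]\times[-1,1]$ and $Q_0:=\{x\in Q,\ |\bar T_2(x)|\le1\}$. For $x\in Q_0$ we obtain
\[
\bar T_1(x)\ge r-1-\frac{1+3r(r+1)}{17r}\ge\frac r2 .
\]
If $|y_2|\le1$, the fraction in $V$ is at least $y_1^2-4$. Therefore $\mu(Q_0)\le\pi(y_1\ge r/2,\,|y_2|\le1)\le Ce^{-Nr^2/4}$.

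\paragraph{2) The Brenier map almost jumps.}
Let $z:=e^{-Nr^2/8}$. The density of $\mu$ is at least $e^{-201r^2}$ on $Q$. So the area of $Q_0$ is at most $Ce^{(201-N/4)r^2}\le z/4$. The points $x\in[20r,20r+1]\times(-z,0)$ such that neither $x$ nor $x+ze_2$ belongs to $Q_0$ thus form a set of area at least $z/2$. At these points, $\bar T_2(x)<-1$ and $\bar T_2(x+ze_2)>1$. Since $e^{-201r^2}=z^{1608/N}$, we conclude that, for all small $z>0$,
\begin{equation}
\label{eq:jump}
\|\bar T(\cdot+ze_2)-\bar T\|_\mu\ge z^q,\qquad q:=\frac12+\frac{804}N<1 .
\end{equation}

\paragraph{Conclusion.}
Start the flow at $T_0:=\bar T(\cdot+ze_2)$. The measure $T_0\#\mu$ is the image by $\bar T$ of a Gaussian with mean $ze_2$, so $\KL(T_0\#\mu\,|\,\pi)\le z^2/2$ by the data processing inequality. As $\int e^{\|y\|^2/2}d\pi<\infty$, this also shows that $T_0\in L^2(\mu)$. Thus $T_0\in\cK$ and $F(T_0)\le z^2/2$.

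By~\eqref{eq:energy} and the Cauchy--Schwarz inequality, $\|T_t-T_0\|_\mu\le\sqrt{tF(T_0)}\le z\sqrt t$. Given a large $t$, choose $z$ such that $z^{1-q}=1/(2\sqrt t)$. Then~\eqref{eq:jump} gives
\[
\|T_t-\bar T\|_\mu\ge\frac{z^q}2=\frac12(4t)^{-\frac{q}{2(1-q)}} .
\]
As $N\to\infty$, $q/(2(1-q))$ tends to $1/2$, which proves~\eqref{eq:slow}.

Finally, $\|T_{t+1}-T_t\|_\mu\le\sqrt{F(T_t)}$. A uniform exponential bound on $F(T_t)$ would therefore give one on $\|T_t-\bar T\|_\mu$, contradicting~\eqref{eq:slow}. Since~\eqref{eq:PL} implies such a bound, it fails too.
\end{proof}

\section{Conclusion}
\label{sec:ccl}
For a Gaussian source, the variations that preserve convexity control the relative entropy, uniformly in the dimension, for a large class of multimodal targets. They do not for all targets satisfying the LSI. So the constrained flow has a convergence theory of its own, which cannot be read off from that of the Langevin dynamics.

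Our results have three limitations. The constant given by the proof of Theorem~\ref{th:main} is an iterated exponential in $M$, whereas one-dimensional double wells only force a single exponential. A product of $d$ double wells satisfies~\eqref{eq:H} only with $M$ of order $d$, and we do not know whether~\eqref{eq:PL} tensorizes. Lastly, Corollary~\ref{cor:flow} counts exact steps in an infinite-dimensional cone, and it does not account for the cost of parametrizing the potential.

\end{document}
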